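# Exact Ambiguity Rate and Time-Reversal Symmetry for Hidden Markov Models with Algebraic or Invertible Transition Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal prediction of a hidden Markov process usually requires uncountably many causal states. Jurgens and Crutchfield introduced the ambiguity rate $h_a$, the rate at which these states forget, and conjectured a formula linking it to their dimension $d_\mu$. We determine both quantities for every irreducible finite model whose transition probabilities are algebraic or whose symbol-labeled matrices are invertible. No genericity, contraction, or separation is assumed. The formulas involve a minimum over quotients of the group generated by the model. They imply that, for these models, $h_a$ and $d_\mu$ are unchanged by time reversal. They also prove the conjecture for invertible matrices that are projectively Zariski dense, and give its correction in the other cases. The main step computes the entropy and information dimension of Furstenberg measures on all flag varieties of real semisimple groups, for Zariski dense discrete walks with finite entropy and an exponential moment.

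## I. Introduction

A process that is easy to generate can be hard to predict. A hidden Markov model with a few states typically forces an observer to distinguish a continuum of *causal states*, distributed according to Blackwell's measure [1]. Their entropy, the statistical complexity $C_\mu$, is then infinite. Memory is measured instead by its rate of divergence, the *statistical complexity dimension* $d_\mu$ [2, 3].

Different pasts can lead to the same state, and this makes $d_\mu$ hard to find. Jurgens and Crutchfield [4] measured the effect by the *ambiguity rate* $h_a$. They conjectured that $d_\mu$ is the Kaplan–Yorke dimension with the entropy rate $h_\mu$ replaced by $h_\mu-h_a$. Three questions follow. What is the value of $h_a$? When is the conjecture correct? And since $C_\mu$ can change under time reversal [5], can $h_a$ and $d_\mu$ change too?

We answer all three for *tame* models, a class containing every irreducible model with algebraic probabilities and every one with invertible matrices. The causal states lie on copies of a product of flag varieties. Each set of factors gives an upper bound on $h_\mu-h_a$: the entropy of the matrix products in those factors, plus the total contraction in the others. We prove that the least of these bounds is attained. Every bound is symmetric in time.

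The difference $h_\mu-h_a$ is a form of Furstenberg entropy, or of Feng and Hu's projection entropy [6]. Formulas of Ledrappier–Young type [7, 8] express dimension through several such entropies without evaluating them. For two hidden states, Ref. [9] studied them by transversality. Hochman's method [10] evaluated them for Furstenberg measures on the real and complex projective lines and the real projective plane, under exponential separation [11–13].

There is a parallel theory for self-affine measures, covering the planar case [14], diagonal systems [15], and, building on Wu [16], linear parts that are Zariski dense in $GL_d(\mathbb R)$ [17]. The last result expresses dimension through the Furstenberg entropy but leaves that entropy undetermined when there are overlaps. Separation hypotheses have recently been removed in some self-similar and diagonal settings [18]. To treat every tame model we must evaluate the entropy itself, allowing singular matrices, nonsplit groups, and products of groups.

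The proof uses several borrowed ideas. That excess entropy forces saturation is Hochman's principle [10], extended to dependent symbols in Ref. [19]. Conditioning on the contractions follows Refs. [15, 20], and we use local entropy averages [21]. Producing new saturated directions from old ones is related to Hochman and Rapaport's planar argument [14] and to Einsiedler and Katok's commutator method [22].

Sections II and III fix notation. Section IV reduces a model to a random walk, and Section V expresses dimension through information rates. Section VI evaluates the rates and proves time symmetry. Section VII gives examples. The Supplementary Materials contain the two longer proofs.

## II. Processes

A *model* is a stationary irreducible finite Markov chain whose edges carry symbols from a finite alphabet. It emits the process $(X_t)$, and $X_{s:t}=X_s\cdots X_{t-1}$. The symbol-labeled matrices $T_x$ act on column vectors, so that

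$$\Pr(w)=\mathbf 1T_w\pi,\qquad T_{x_1\cdots x_n}=T_{x_n}\cdots T_{x_1}.$$

Restrict to the span of the vectors $T_w\pi$ and divide by the common kernel of the forms $\mathbf 1T_w$. From now on the matrices act on the resulting space $E$. There $T_w\ne0$ exactly when $\Pr(w)>0$.

The forward and reverse causal states are the martingale limits

$$\eta_0=\lim_n\frac{T_{X_{-n:0}}\pi}{\Pr(X_{-n:0})}\in E,\qquad \zeta_0=\lim_n\frac{\mathbf 1T_{X_{0:n}}}{\Pr(X_{0:n})}\in E^*.$$

They are bounded, and distinct values of $\eta_0$ give distinct predictions.

**Definition 1.** The ambiguity rate is $h_a=H[X_0,\eta_0\mid\eta_1]$. The statistical complexity dimension is the information dimension

$$d_\mu=\lim_{\epsilon\to0}\frac{H[\eta_0\text{ rounded to precision }\epsilon]}{\log(1/\epsilon)}.$$

**Definition 2.** Let $r$ be the least rank of a nonzero $T_w$. The model is *tame* if, for some $C$, the $r$th singular value of every nonzero $T_w$ is at least $e^{-C|w|}$.

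Models with invertible matrices are tame. So are models with algebraic probabilities: a nonzero minor of $T_w$ lies in a fixed number field and has height $e^{O(|w|)}$, so its modulus is at least $e^{-O(|w|)}$.

## III. Information Theory

Logarithms are natural unless stated otherwise. We use the chain rule, Pinsker's inequality, and lower semicontinuity of mutual information under convergence in law. Variables rounded to precision $e^{-O(n)}$ will have description lengths that are uniformly integrable after division by $n$. Events of probability $o(1)$ therefore affect their entropies by $o(n)$. We ignore integer rounding of times.

Identify a simply connected nilpotent group $Q$ with its Lie algebra, and fix an inner product. For an invertible linear map $D$, let $d_D$ be the left-invariant Riemannian metric with norm $\|D^{-1}\cdot\|$. Let $[z]_D$ be the Voronoi cell of $z$ for a maximal $1$-separated set.

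We use only maps $D$ for which the rescaled brackets $D^{-1}[D\cdot,D\cdot]$ are uniformly bounded. A ball of radius $\rho$ then meets at most $C(1+\rho)^C$ cells. Hence

$$H\big[[z]_D\mid z',D\big]\le C+C\,\mathbb E\log\big(1+d_D(z,z')\big).\tag{1}$$

## IV. Driven Iterated Function System

The causal states evolve by the projective maps $\eta\mapsto T_x\eta/\mathbf 1T_x\eta$, chosen with state-dependent probabilities. We replace this system by one with independent invertible steps.

### A. Walks and flags

Let $G=\prod_iG_i$, where each $G_i$ is the noncompact group of real points of a connected adjoint $\mathbb R$-simple algebraic group. Matrices and norms are taken in the adjoint representation.

**Definition 3.** A *dense walk* consists of i.i.d. discrete variables $Z_t$, $t\in\mathbb Z$, of finite entropy, and steps $g_t=g(Z_t)\in G$. The steps must generate a Zariski dense semigroup and satisfy $\mathbb E\|g_0\|^\delta<\infty$ for some $\delta>0$.

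Let $P=MAU$ and $P^-=MAU^-$ be opposite minimal parabolic subgroups, and $K\supset M$ a maximal compact subgroup. Write $\mathfrak u=\bigoplus\mathfrak g_\alpha$, summed over the positive restricted roots. The simple root spaces generate $\mathfrak u$, and $M$ acts irreducibly on each $\mathfrak g_\alpha$ [23]. A *root subgroup* is a connected subgroup of $U$ whose Lie algebra is a sum of root spaces. We write $U_J$ for the part of $U$ in the factors $i\in J$.

We use three classical facts, due to Furstenberg, Guivarc'h, Raugi, Gol'dsheid, and Margulis [24, Chs. 10, 13, 14].

**(F1)** There are stationary flags $\xi_t\in G/P^-$, a function of $Z_{:t}$, and $\theta_t\in G/P$, a function of $Z_{t:}$, with $\xi_{t+1}=g_t\xi_t$ and $\theta_{t+1}=g_t\theta_t$.

**(F2)** Map the flags to the projective space of a proximal irreducible representation. For each degree there are $C,b>0$ such that every form $p$ of that degree, nonzero on the flag variety, satisfies
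$$\Pr\big(|p(\xi_0)|\le\delta\sup|p|\big)\le C\delta^b.$$
The supremum is over unit vectors representing flags. The same holds for $\theta_0$. This is Hölder regularity near hyperplanes, applied in a Cartan power.

Choose $k_t\in K$ as a Borel function of $\theta_t=k_tP$. By (F2) we can write $\xi_t=k_tu_tP^-$ with $u_t\in U$ and $\mathbb E\log(1+\|u_t\|)<\infty$. Write $k_{t+1}^{-1}g_tk_t=c_t\ell_t$ with $c_t\in U$ and $\ell_t\in MA$. Then

$$u_{t+1}=c_t\,\ell_tu_t\ell_t^{-1},\qquad u_0=c^{(n)}\,\Phi_n(u_{-n}),\tag{2}$$

where $\Phi_n$ is conjugation by $\ell_{-1}\cdots\ell_{-n}$. Both $c^{(n)}$ and $\Phi_n$ are functions of $Z_{-n:}$.

**(F3)** The map $\Phi_n$ scales $\mathfrak g_\alpha$ by $e^{-n\chi_\alpha+o(n)}$, where $\chi_\alpha>0$ is linear in $\alpha$. The logarithm of its $A$-part satisfies a central limit theorem with nondegenerate covariance.

### B. Reduction to a walk

**Proposition 1.** A tame model gives a dense walk, a flag variety $\mathcal F=G/P_\Theta^-$, and a number $\bar\tau>0$ with the following property. If $x_0\in\mathcal F$ is the image of $\xi_0$, then

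$$h_\mu-h_a=I[Z_{-1};x_0]/\bar\tau ,$$

and $d_\mu$ equals the information dimension of $x_0$ whenever the latter exists. The same holds for the reversed process, with steps $g_t^{-1}$ and the opposite flag variety $G/P_\Theta$.

*Proof. The group.* The matrices act irreducibly on $E$. Indeed, a nonzero invariant subspace contains some $e$ with $\mathbf 1e=1$. It then contains $\pi$, the Cesàro limit of $(\sum T_x)^ne$.

Choose a closed hidden path whose label $w_*$ has rank $r$, and put $F=\operatorname{im}T_{w_*}$. By minimality of $r$, each $T_w$ is injective or zero on $F$. Let $\Gamma\subset GL(F)$ be the Zariski closure of the maps $T_w|_F$ with $T_wF=F$. It contains every nonzero $T_{w_*}T_w|_F$, so it is irreducible and hence reductive.

The products between completions of the closed path generate a semigroup whose closure has finite index in $\Gamma$. To see this, suppose $T_wF=F$. Then $w_*w$ labels a path. We can join the $w$-portion of this path to the closed path by a prefix and a suffix whose labels end in $w_*$, taken from fixed finite lists. So finitely many two-sided translates of that closure cover $\Gamma$.

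Form a finite irreducible chain $Y$ recording the last $|w_*|$ edges and the coset in $\Gamma/\Gamma^\circ$ of the accumulated product. It *regenerates* when the closed path is completed with the identity coset. Its excursions $Z_t$ are i.i.d., with exponential tails and mean length $\bar\tau$. Their matrices generate a Zariski dense semigroup in $\Gamma^\circ$, and tameness gives an exponential moment. Project them to the product $G$ of the noncompact adjoint simple factors.

*The flag variety.* At regenerations the line $[\eta]$ lies in $F$, is a function of earlier excursions, and has a stationary law $\nu$. Among subspaces of least dimension with positive mass, those of largest mass form a finite invariant set. Each is invariant by connectedness, and so has full mass by ergodicity. Thus there is one such subspace $F^+$, and its proper subspaces are null.

Since $g_{-1}\cdots g_{-n}\nu\to\delta_{[\eta]}$, every limit of the normalized products on $F^+$ has rank one and image $[\eta]$. Such a limit preserves any invariant splitting. So $F^+$ is irreducible and proximal, and $[\eta]$ is the image $x_0$ of $\xi_0$ in its highest weight orbit $\mathcal F$.

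*Dimension and entropy.* Let $B$ be the path since the last regeneration. It has finite entropy and is independent of earlier excursions. Given $B$, the state $\eta_0$ is the image of $x_0$ under a projective embedding. Dominated convergence gives the claim about dimension.

Injectivity on $F$ gives $H[\eta_0\mid X_{0:n},\eta_n]\le H[B]$. The Markov property of causal states gives $H[X_{0:n},\eta_0\mid\eta_n]=nh_a$. Hence

$$h_\mu-h_a=\lim\tfrac1nI[X_{-n:0};\eta_0].$$

Replacing $X_{-n:0}$ by $Y_{-n:0}$ costs $O(1)$, because $Y$ is a finite Markov chain. Replacing that by $(B,Z_{-j:0})$ with $j=n/\bar\tau$ costs $o(n)$. Finally, $I[Z_{-j:0};x_0]=jI[Z_{-1};x_0]$ by the chain rule.

*Reversal.* The same argument, applied to $\zeta|_F$ at regenerations, gives an irreducible subspace $F^-\subset F^*$. At an arbitrary time use the first regeneration at least $|w_*|$ symbols later, so that the intervening matrix has image $F$. Now

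$$\zeta_0(\eta_0)=\lim_n\frac{\Pr(X_{0:n}\mid X_{:0})}{\Pr(X_{0:n})}>0,$$

because the reciprocal ratio is a nonnegative supermartingale. So $F^-$ pairs nontrivially with $F^+$ and is its dual. The highest weight orbit of the dual is the opposite flag variety. ∎

## V. Statistical Complexity Dimension

### A. Dimension from information rates

**Definition 4.** An *environment* is a stationary family of $\sigma$-algebras, in an ergodic extension of the walk, such that $\mathcal E_t=\mathcal E_{t+1}\vee\sigma(Z_t)$ and $c_t,\ell_t$ are $\mathcal E_t$-measurable. For a closed subgroup $V\subset U$ normalized by the $\ell_t$, put

$$\kappa(V)=I[Z_{-1};u_0V\mid\mathcal E_0].$$

Unless stated otherwise, $\mathcal E_t=\sigma(Z_{t:})$.

By (2) and the chain rule, $I[Z_{-n:0};u_0V\mid\mathcal E_0]=n\kappa(V)$. Since $u_0$ is determined by the steps and $\mathcal E_0$, it follows that

$$V\subset V',\ \ \kappa(V)=\kappa(V')\quad\Longrightarrow\quad u_0V\text{ is a function of }(u_0V',\mathcal E_0).\tag{3}$$

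A *weight* is a function $f\ge0$ on positive roots with $f(\alpha+\beta)\le f(\alpha)+f(\beta)$ whenever $[\mathfrak g_\alpha,\mathfrak g_\beta]\neq0$. We regard it as a diagonal operator. The next result is a Ledrappier–Young formula for weights.

**Proposition 2.** In any environment, let $N$ be a connected normal subgroup of $U$, normalized by $A$ and the $\ell_t$. Let $V_\tau$ be generated by $N$ and the root spaces with $f(\alpha)<\tau\chi_\alpha$. Then

$$\lim_n\tfrac1nH\big[[u_0N]_{e^{-nf}}\mid\mathcal E_0\big]=\int_0^\infty\kappa(V_\tau)\,d\tau.\tag{4}$$

*Proof.* Put $z_t=u_tN$ and $D=e^{-nf}$. Let $\mathsf n$ be independent and uniform in the unit ball of the Lie algebra, and put $o=z_0\cdot D\mathsf n$. Comparing volumes of cells shows that the entropy in (4) equals $I[z_0;o\mid\mathcal E_0]+O(1)$. By the chain rule,

$$I[z_0;o\mid\mathcal E_0]=\sum_{0\le t<Cn}I[Z_{-t-1};o\mid\mathcal E_{-t}]+I[z_0;o\mid\mathcal E_{-Cn}].$$

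If $C\chi>f$, the last term is $o(n)$ by (1) and (2). By stationarity, the $t$th summand is $I[Z_{-1};z_0\cdot\Psi^{-1}D\mathsf n\mid\mathcal E_0]$, where $\Psi$ is $\mathcal E_0$-measurable and distributed as $\Phi_t$. Let $t/n\to\tau$, avoiding the ratios $f(\alpha)/\chi_\alpha$. We show that the summand tends to $\kappa(V_\tau)$.

Solving successively in order of root height, write $D\mathsf n=Dx\cdot v'$. Here $v'\in V_\tau/N$, and $x$ is bounded and lies in the remaining root spaces. Since $\Psi^{-1}Dx\to0$, the observation determines $u_0V_\tau$ in the limit. Semicontinuity gives the lower bound.

Next write $z_0=z'v$, with $z'$ a function of $u_0V_\tau$ and $v\in V_\tau/N$. Since $D^{-1}\Psi v\to0$, deleting $v$ changes the conditional law of the observation by $o(1)$ in total variation. As $H[Z_{-1}]<\infty$, this gives the upper bound. Bounded convergence completes the proof. ∎

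### B. The overlap problem

For a set $J$ of factors, let $g^J$ denote the projection of $g$ to those factors. Define

$$h_J=\sup_C\ \limsup_n\tfrac1nH\big[(g_{n-1}\cdots g_0)^J\text{ rounded to precision }e^{-Cn}\big].\tag{5}$$

For a model with algebraic probabilities, distinct typical products are exponentially separated. The rounding can then be omitted, and $h_J$ is the usual random walk entropy.

For connected $A$-invariant groups $V\subset V'\subset U$, let $\Lambda(V'/V)$ be the trace of $\chi$ on $\mathfrak v'/\mathfrak v$. Put

$$m(V)=\min_J\big\{h_J+\Lambda(VU_{J^c}/V)\big\}.$$

**Lemma 1.** For root subgroups $V\subset V'$ we have $\kappa(V)\le\kappa(V')+\Lambda(V'/V)$. Also $\kappa(U_{J^c})\le h_J$. Consequently $\kappa(V)\le m(V)$.

*Proof.* Adding highest roots first, we may assume that $V'$ has one more root $\alpha$ than $V$. Let $f$ be $1$ outside $V'$ and $0$ inside. Raising $f(\alpha)$ to a small $\epsilon$ increases the right side of (4) by $\epsilon(\kappa(V)-\kappa(V'))/\chi_\alpha$. By volume, it increases the left side by at most $\epsilon\dim\mathfrak g_\alpha$.

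For the second bound, apply $(g_{-1}\cdots g_{-n})^J$ to a fixed flag. By (2), the resulting point is within $e^{o(n)}$ of $u_0^J$ in the metric $d_{e^{-n\chi}}$, with probability tending to one. This remains true after rounding the product as in (5), for large $C$. Now use (4) with $f=\chi$. ∎

The overlap problem is to decide whether information is lost in any way that these bounds miss.

## VI. Ambiguity Rate

### A. Sources of ambiguity

Two results show that there is no further loss. They are proved in Supplements A and B.

**Proposition 3.** If $N$ is a normal root subgroup of $U$, then $\kappa(N)=m(N)$.

**Proposition 4.** Let $V$ be a root subgroup. Let $u,u'$ be conditionally independent copies of $u_0$ given $(\mathcal E_0,u_0V)$.

(a) There is a fixed root subgroup $W\subset V$ that is almost surely the Zariski closure of the support of $u^{-1}u'$ given $(\mathcal E_0,u)$.

(b) Let $N$ be the normal closure of $W$ in $U$. If $W\subset U_{J^c}$ and $\kappa(N)=\kappa(U_{J^c})+\Lambda(U_{J^c}/N)$, then $\kappa(W)=\kappa(U_{J^c})+\Lambda(U_{J^c}/W)$.

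**Theorem 1.** For every dense walk and every root subgroup $V$, we have $\kappa(V)=m(V)$.

*Proof.* Take $W$ and $N$ from Proposition 4. Given $\mathcal E_0$, the coset $u_0V$ determines $u_0W$, so $\kappa(V)=\kappa(W)$. Let $J$ attain the minimum in $m(N)$. Proposition 3 and Lemma 1 give

$$h_J=\kappa(N)-\Lambda(NU_{J^c}/N)\le\kappa(NU_{J^c})\le\kappa(U_{J^c})\le h_J .$$

All of these are therefore equalities. By (3), $u_0^J$ is a function of $(u_0N,\mathcal E_0)$, so $W\subset U_{J^c}$. Proposition 4(b) now gives

$$\kappa(V)=h_J+\Lambda(U_{J^c}/W)\ge m(V).$$

Lemma 1 gives the opposite inequality. ∎

### B. Determining $h_a$ and $d_\mu$

Write the flag variety of Proposition 1 as $\mathcal F=\prod\mathcal F_i$. The contraction rates along $\mathcal F_i$ are the numbers $\chi_\alpha$, with multiplicity $\dim\mathfrak g_\alpha$, for the positive roots of $G_i$ outside $P_\Theta^-$. Let $\Lambda_i(s)$ be the sum of those rates that are at most $s$. Define

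$$R(s)=\min_J\Big\{h_J+\sum_{i\notin J}\Lambda_i(s)\Big\}.$$

**Theorem 2.** For every tame model the limit defining $d_\mu$ exists, and

$$\boxed{\ h_a=h_\mu-\frac{R(\infty)}{\bar\tau},\qquad d_\mu=\int_0^\infty\frac{R(s)}{s^2}\,ds.\ }$$

More generally, for every dense walk and every flag variety, the stationary measure has Furstenberg entropy $R(\infty)$ and information dimension given by this integral.

*Proof.* Let $V_\Theta=U\cap P_\Theta^-$. The point $x_0$ is independent of $\mathcal E_0$ and, given $\mathcal E_0$, is equivalent to $u_0V_\Theta$. So $I[Z_{-1};x_0]=\kappa(V_\Theta)=R(\infty)$.

Let $f$ be $0$ on $V_\Theta$ and $1$ elsewhere. On bounded subsets of $U$, the cell $[u_0]_{e^{-nf}}$ and the $e^{-n}$-cell of $x_0$ determine each other up to boundedly many choices, given $\mathcal E_0$. Hence (4) computes the dimension of $x_0$. By Theorem 1 its integrand is $R(1/\tau)$. Substitute $s=1/\tau$ and apply Proposition 1. ∎

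**Corollary.** Suppose that a tame model has exactly one nontrivial factor $\mathcal F_i$, with contraction rates $\chi_1\le\dots\le\chi_q$ per symbol. Then

$$d_\mu=j+\frac{h_\mu-h_a-\chi_1-\dots-\chi_j}{\chi_{j+1}},\tag{6}$$

where $j<q$ is maximal with $\chi_1+\dots+\chi_j\le h_\mu-h_a$. In particular, the conjecture of Ref. [4] holds whenever the $T_x$ are invertible and generate a Zariski dense subgroup of $PGL(E)$.

*Proof.* In units per symbol, $R(s)=\min\{h_\mu-h_a,\Lambda_i(s)\}$. Integration gives (6). In the last case $\mathcal F=\mathbb P(E)$, so the $-\chi_j$ form the full Lyapunov spectrum. ∎

### C. Reversing time

**Theorem 3.** The process generated by a tame model and its time reversal have the same ambiguity rate and the same statistical complexity dimension.

*Proof.* By Proposition 1, reversal replaces the steps by their inverses and $\mathcal F$ by the opposite variety. It preserves $h_\mu$ and $\bar\tau$. Inverting a typical product changes its precision by a factor $e^{O(n)}$, so each $h_J$ is preserved. The inverse cocycle contracts $\mathfrak g_{-\alpha}$ at rate $\chi_\alpha$, so each $\Lambda_i$ is preserved. Apply Theorem 2 to both walks. ∎

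## VII. Examples

### A. An overlapping two-state model

Reference [4] studies numerically the three-symbol model

$$\frac1{16}\begin{pmatrix}6&1\\2&3\end{pmatrix},\qquad\frac1{16}\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\frac1{16}\begin{pmatrix}3&2\\1&6\end{pmatrix},$$

written here in its row convention. It estimates $h_\mu=1.5596$ bits, $h_a=0.4499$ bits, and $d_\mu=0.9815$.

On the odds $t$, the three maps are $2\phi$, $\phi$, and $\phi/2$, where $\phi(t)=(3t+1)/(t+3)$. They preserve no point or pair of points, and $\phi$ is hyperbolic, so they generate a Zariski dense subgroup of $PGL_2$.

Let $S$ be the set of positive rationals with $|t+1|_2\le|t-1|_2$. It contains every positive rational that is not a $2$-adic unit. The map $\phi$ makes the inequality strict, so it sends $S$ to units in $S$. The three maps thus send $S$ to disjoint subsets of $S$, with valuations $1$, $0$, and $-1$. Distinct words of equal length give distinct maps, and $h_{\{1\}}/\bar\tau=h_\mu$.

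On the simplex, the derivative of the map for $x$ is $\det T_x/\Pr(x\mid\eta)^2$. Averaging gives the contraction rate $17/4-2h_\mu$ bits. Conditioning on the hidden states shows $h_\mu\ge3/2$ bits, so the contraction rate is less than $h_\mu$. Theorem 2 gives the exact values

$$d_\mu=1,\qquad h_a=3h_\mu-\tfrac{17}4\ \text{bits}.$$

With the estimate of $h_\mu$ above, $h_a\approx0.429$ bits.

### B. Two factors

Observe a symmetric binary chain with flip probability $(1-\varrho)/2$ through a channel with error probability $1/4$. Its states $y\in[-\varrho,\varrho]$ evolve by $y\mapsto\varrho(2y\pm1)/(2\pm y)$. These maps have derivatives in $[\varrho/3,3\varrho]$.

Run independent copies with $\varrho=10^{-1}$ and $\varrho=10^{-3}$. Their entropy and contraction rates satisfy $0<h_1,h_2\le\log2<\chi_1<\chi_2$. The sign of each state reveals the last symbol, so $h_a=0$. The $h_J$ are additive, and Theorem 2 gives

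$$d_\mu=h_1/\chi_1+h_2/\chi_2.$$

Formula (6) would give the strictly larger value

$$\min\Big\{\frac{h_1+h_2}{\chi_1},\ 1+\frac{h_1+h_2-\chi_1}{\chi_2}\Big\}.$$

So the unrestricted conjecture fails for a four-state model, as Kaplan–Yorke formulas commonly do for uncoupled systems. The minimum over $J$ accounts for this effect, whether or not the factors are independent.

## VIII. Conclusion

For tame models, the ambiguity rate and the statistical complexity dimension are determined by the entropy rate, the entropies of matrix products, and contraction rates. The detailed geometry of the overlaps plays no further part. Although $C_\mu$ can depend on the direction of time, its rate of divergence cannot.

Two restrictions remain. Singular models with transcendental probabilities are covered only when they are tame. For transcendental probabilities we have also not shown that the rounding in (5) can be omitted. Theorem 3 does not depend on omitting it.

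---

# Supplementary Materials

## A. Proof of Proposition 3

By Lemma 1, only the lower bound is needed. We show that a deficit forces local invariance along a central line, and then divide by that line. Fix a small $\epsilon>0$.

### 1. Revealing the contractions

Identify $A$ with a Euclidean space, and let $A_\rho$ be $\rho$ times the integer lattice. Independently of the steps, draw $b_0$ from Haar measure on the fundamental domain $M\times[0,\rho)^{\dim A}$. Define $b_t$ in that domain by $b_{t+1}^{-1}\ell_tb_t\in A_\rho$.

Replace $k_t$ by $k_tb_t$, and redefine $u_t,c_t,\ell_t,\Phi_t$ accordingly. The system remains stationary, the $k_t$ stay in a compact set, and $\Phi_t$ changes by bounded factors. Now $\ell_t\in A_\rho$. Put

$$\mathcal G_t=\sigma(Z_{t:},b_t),\qquad\mathcal A=\sigma(\ell_s:s\in\mathbb Z),\qquad\mathcal E_t=\mathcal G_t\vee\mathcal A .$$

The integer vector $\ell_0/\rho$ has mean length $O(1/\rho)$, so $H[\ell_0]<\epsilon$ for large $\rho$. With $H_j=H[\ell_{-j:0}\mid\mathcal G_0]$, we have

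$$I[Z_{-1};\ell_{-j:0}\mid\mathcal G_0]=H_j-H_{j-1}.$$

The left side increases to $I[Z_{-1};\mathcal E_0]$, which is therefore less than $\epsilon$. Invariant events belong to $\mathcal G_0$. So we can pass to an ergodic component on which this bound holds and the steps keep their law. For every fixed $C>1$,

$$I[Z_{-n:0};\mathcal E_0]\le\epsilon n,\qquad I[Z_{-n:0};Z_{-Cn:-n}\mid\mathcal E_0]=o(n).\tag{S1}$$

The first bound is the chain rule. For the second, note that given the intervening and later steps, an approximation to $b_j$ in $MA/A_\rho$ gives every earlier $b_t$ with the same accuracy. That approximation has bounded entropy. The chain rule and semicontinuity therefore give

$$H[Z_{-1}\mid Z_{0:},\mathcal A]=H[Z_{-1}\mid\mathcal E_0].$$

Thus $H[Z_{0:j}\mid\mathcal A]=H[Z_{0:j}\mid\mathcal E_j]+o(j)$, which implies the second bound.

By (4) with $f=\chi$, this new environment can only decrease $\kappa(N)$ for a normal root subgroup. We use it for the rest of Supplement A. Every $\Phi_t$ is now $\mathcal E_0$-measurable, and for every connected $A$-invariant normal $N$,

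$$H\big[[u_0N]_{\Phi_n}\mid\mathcal E_0\big]=n\kappa(N)+o(n).\tag{S2}$$

### 2. Nonconcentration survives

**Lemma 2.** Fix a degree $d$. If $\epsilon$ is small enough, then almost surely

$$\sup_{\deg p\le d,\ \|p\|=1}\Pr\big(|p(u_0)|\le\delta\mid\mathcal E_0\big)\to0\quad\text{as }\delta\to0.$$

*Proof.* By compactness it suffices to show that no zero set has positive conditional mass. Enlarge the polynomials to a finite-dimensional space invariant under $MA$ and left translations. Consider the largest event on which $u_0$ is a zero of one of countably many nonzero $\mathcal E_0$-measurable polynomials from this space. By (2) and discreteness of $Z_{-1}$, it contains its version at time $-1$. So its probability is $0$ or $1$.

Suppose it is $1$. Then finitely many such polynomials, of unit norm, account for probability at least $1/2$. Let $\tilde\xi$ be $\xi_0$ rounded to precision $e^{-n}$. With probability at least $1/3$, the $U$-coordinate of $\tilde\xi$ lies in a fixed bounded set and one of the polynomials is at most $e^{-n/2}$ there.

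If $\tilde\xi$ and $\mathcal E_0$ were independent, this event would have probability $O(e^{-bn/2})$ by (F2). Hence $I[\tilde\xi;\mathcal E_0]\ge bn/6-O(1)$. But $Z_{-Cn:0}$ determines $\tilde\xi$ up to entropy $o(n)$, so (S1) bounds this information by $C\epsilon n+o(n)$. Neither $b$ nor $C$ depends on $\epsilon$, which is a contradiction for small $\epsilon$. ∎

### 3. The induction

We prove $\kappa(N)\ge m(N)-\epsilon$ for all connected $A$-invariant normal $N$, by induction on the dimension of $Q=U/N$. Letting $\epsilon\to0$ then proves the proposition.

Put $\kappa=\kappa(N)$, $z=u_0N$, and $J=\{i:U_{\{i\}}\not\subset N\}$. Since $m(N)\le h_J$, we may assume

$$\kappa<h_J-\epsilon.\tag{S3}$$

Let $\mathcal L$ be the compact set of central lines of $\mathfrak q$ that lie in a single root space. For $\mathfrak l\in\mathcal L$, let $\chi_{\mathfrak l}$ be its contraction rate and $N_{\mathfrak l}$ its preimage in $U$. Put

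$$\beta=\inf_{\mathfrak l\in\mathcal L}\{\kappa(N_{\mathfrak l})+\chi_{\mathfrak l}\}.$$

Since $m(N)\le m(N_{\mathfrak l})+\chi_{\mathfrak l}$, induction gives $\beta\ge m(N)-\epsilon$. It remains to prove $\kappa\ge\beta$.

### 4. Labeling words

For $\gamma\in UP^-$, let $\langle\gamma\rangle$ be its $U$-component. Let $w=Z_{-n:0}$, with product $g_w$. Let $k_*\in G$ be $k_{-n}$ rounded to precision $1/n$, and put $\mathcal B=\mathcal E_0\vee\sigma(k_*)$. Each word of positive probability given $\mathcal B$ defines a map

$$\psi_w(u)=\langle k_0^{-1}g_wk_*u\rangle N=c_w\,\Phi_n\langle\gamma_wu\rangle N,$$

where $c_w\in U$ and $\gamma_w=k_{-n}^{-1}k_*=e+O(1/n)$. We have $z=\psi_w(u_*)$, with $u_*-u_{-n}\to0$ in probability.

The function $u\mapsto\langle\gamma u\rangle$ is rational of bounded degree, with denominator $1$ at $\gamma=e$. So for two words and any $t$,

$$\delta(u):=\Phi_t^{-1}\big(\psi_w(u)^{-1}\psi_{w'}(u)\big)=p(u)/q(u).\tag{S4}$$

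Here $p$ is a $\mathfrak q$-valued polynomial, and $q=1+O(1/n)$ coefficientwise. Their degrees are bounded by a number $d$ depending only on $G$. Enlarge $d$ to cover the polynomial vector fields that $\mathfrak g$ induces on $U$, written in a right-invariant frame.

Fix finitely many points $u^j\in U$ whose values determine polynomials of degree $d$. For $t$ in a grid $n+L_0\mathbb N$, define the nested *labels*

$$a_t=\big([\psi_w(u^j)]_{\Phi_s}:\text{all }j,\ \text{all grid points }s\le t\big).$$

If two words share $a_t$, the polynomial $p$ in (S4) is uniformly bounded. By (1), $a_n$ and $[z]_{\Phi_n}$ determine each other up to bounded entropy, given $\mathcal B$. So $H[a_n\mid\mathcal B]=n\kappa+o(n)$.

**Lemma 3.** There are $c>0$ and $C'>1$, independent of $L_0$, such that $H[a_{C'n}\mid a_n,\mathcal B]\ge cn$ along a sequence $n\to\infty$.

*Proof.* Let $\mathfrak s\subset\mathfrak g$ consist of the elements whose vector fields on $U$ project to generators of left translations of $Q$. This is an $A$-invariant subalgebra containing $\mathfrak u$.

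If $\mathfrak s$ contains a nonzero $Y\in\mathfrak g_{-\alpha}$, then by $\mathfrak{sl}_2$ theory it contains $(\operatorname{ad}Y)^2\mathfrak g_\alpha=\mathfrak g_{-\alpha}$. Hence $\mathfrak s+\mathfrak p$ is a parabolic subalgebra. For $i\in J$, choose a simple root $\sigma$ of $G_i$ with $\mathfrak g_\sigma\not\subset\mathfrak n$. Its coroot acts on $Q$ by a nontrivial dilation and so is not in $\mathfrak s$. Thus $\mathfrak g_{-\sigma}\not\subset\mathfrak s$, and $\mathfrak s$ lies in the Lie algebra of the maximal parabolic $P_\sigma$ that omits $-\sigma$.

Near $e$, consider

$$\Xi(\gamma)=\big(\langle\gamma u^1\rangle^{-1}\langle\gamma u^j\rangle N\big)_j .$$

It is locally invariant under left multiplication by $\exp\mathfrak s$. By interpolation, its derivative at $e$ has kernel exactly $\mathfrak s$. So $\gamma'\gamma^{-1}$ is within $O(\|\Xi(\gamma)-\Xi(\gamma')\|)$ of $P_\sigma$.

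Given $C''$, take $C'$ large. With probability tending to one, any two words sharing $a_{C'n}$ then have $g_w^{-1}\theta_0$ and $g_{w'}^{-1}\theta_0$ within $e^{-C''n}$ in $G/P_\sigma$.

Restrict to a typical set of $e^{O(n)}$ words with $\|g_w\|\le e^{O(n)}$. Suppose that two of them differ in $G_i$ by at least $e^{-Cn}$, and put $\gamma=g_{w'}g_w^{-1}$. The group $G_i$ acts faithfully on $G/P_\sigma$. By the Łojasiewicz inequality, the quadratic map $x\mapsto\gamma x\wedge x$ on this variety has supremum at least $e^{-O(n)}$. For large $C''$, (F2) and a union bound show that, with probability tending to one, no such pair has images that close.

Thus $(\mathcal B,a_{C'n})$ determines $g_w^J$ to precision $e^{-Cn}$, up to entropy $o(n)$. Take $C$ large and combine (5), (S1), and (S3). ∎

From now on, $n\to\infty$ along this sequence.

### 5. A central displacement

Choose $t$ uniformly from the grid in $[n,C'n]$. Given $(t,\mathcal B,a_t)$, draw a conditionally independent copy $w'$ of $w$. By Lemma 3, the entropy of $a_{t+L_0}$ given $(t,\mathcal B,a_t,w')$ is at least $cL_0/C'$.

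Fix $L_0$ large and apply (1). The relevant distances are at most $2\|\Phi_{t+L_0}^{-1}\Phi_t\|$, whose logarithm has a fixed integrable law. So, with probability bounded below, $\psi_w(u^j)$ and $\psi_{w'}(u^j)$ are at $d_{\Phi_{t+L_0}}$-distance at least $1$ for some $j$.

The polynomial $p$ in (S4) is therefore bounded, and is bounded away from zero with probability bounded below. Given $\mathcal E_{-n}$, it is independent of $u_{-n}$. Lemma 2 now shows that $\delta(u_{-n})$ is tight and that

$$\Pr\big(\|\delta(u_{-n})\|\ge2c_0\big)\ge2c_0\tag{S5}$$

for some constant $c_0>0$.

This displacement is asymptotically central. Let $Y\in\mathfrak g_\sigma$, with $\sigma$ simple. Since $\operatorname{Ad}(P^-)\mathfrak g_\sigma\subset\mathfrak g_\sigma+\mathfrak p^-$, the left logarithmic derivative of $\langle\gamma_wu\rangle$ along the left-invariant field $Y$ is a vector $Y_w\in\mathfrak g_\sigma$. On bounded sets, $Y_w=Y+o(1)$. Hence

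$$\delta^{-1}\partial_Y\delta=\lambda\big(Y_{w'}-\operatorname{Ad}(\delta^{-1})Y_w\big),$$

where $\lambda$ is the scalar by which $\Phi_t^{-1}\Phi_n$ acts on $\mathfrak g_\sigma$. The left side is locally bounded by (S4), while $\lambda\to\infty$ in probability. So every limit of $\delta(u_{-n})$ centralizes the simple root spaces, which generate $\mathfrak q$.

### 6. Invariance under the displacement

Put $\hat z=[z]_{\Phi_{2C'n}}$, $\hat Z=Z_{-Cn:-n}$, and $\check Z=Z_{-n-\sqrt n:-n}$. For large $C$, the pair $(\hat Z,k_*)$ gives an estimate $\hat u$ of $u_*$ with $d_{\Phi_t}(\psi_w(\hat u),z)\to0$. The pair $(\check Z,k_*)$ gives an estimate $\check u$ with $\check u-u_*\to0$. Both limits are in probability.

By (S2), both $H[\hat z\mid\mathcal B,a_n]$ and $H[\hat z\mid\mathcal B,w]$ equal $(2C'-1)n\kappa+o(n)$. Together with (S1), this gives

$$I[w;\hat z,\check Z\mid\mathcal B,a_n]=o(n),\qquad I[w;\hat Z\mid\mathcal B,a_n]=o(n).$$

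Let $a,a'$ be the labels of $w,w'$ at time $t+L'$, where $L'\to\infty$ sufficiently slowly. Since labels are nested, the chain rule gives

$$I[a;\hat z,\check Z\mid t,\mathcal B,a_t]\to0,\qquad I[a;\hat Z\mid t,\mathcal B,a_t]\to0.\tag{S6}$$

Let $\psi_a$ be the map of a fixed word with label $a$. By (S4), $\psi_a$ and $\psi_w$ are at $d_{\Phi_t}$-distance $o(1)$ on bounded sets, in probability.

Condition on $(t,\mathcal B,a,a')$ and apply Pinsker's inequality to (S6). By the second limit, $\hat Z$ has nearly the law it would have under the label $a'$. So $(\psi_{a'}(\hat u),\check Z)$ is distributed nearly as $(z,\check Z)$ under that label. By the first limit, that law is in turn nearly the law of $(z,\check Z)$ under the label $a$. The errors are $o(1)$ in total variation and in $d_{\Phi_t}$.

Put $\mathcal H=\sigma(t,\mathcal B,a,a',\check Z)$. Let $y$ be the orthogonal projection of $\Phi_t^{-1}(\psi_a(\check u)^{-1}\psi_{a'}(\check u))$ to the center of $Q$. It is $\mathcal H$-measurable and differs from $\delta(u_{-n})$ by $o(1)$. We have proved the following.

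**(S7)** Given $\mathcal H$, the laws of $z$ and $z\,\Phi_t(y)$ can be coupled at $d_{\Phi_t}$-distance tending to zero in probability. Moreover, $y$ is tight and, by (S5), $\Pr(\|y\|\ge c_0)\ge c_0$.

Central translations are isometries. So (S7) also holds for any bounded number of repetitions of $y$.

### 7. The gain in entropy

For $\mathfrak l\in\mathcal L\cup\{0\}$, let $\mathsf H_L^{\mathfrak l}(s)$ be the entropy of the conditional law of $[u_{-s}N_{\mathfrak l}]_{\Phi_s^{-1}\Phi_{s+L}}$ given $\mathcal E_{-s}$. It is stationary in $s$, with mean $L\kappa(N_{\mathfrak l})+o(L)$. For a large constant $C$, put

$$e_L(s)=C\big(1+\log^+\|u_{-s}\|+\log^+\|\Phi_s^{-1}\Phi_{s+L}\|\big).$$

Its mean is $o(L)$.

The *window entropy* of a variable is the entropy of its $\Phi_{s+L}$-cell given its $\Phi_s$-cell. Conditioning further on $\mathcal E_{-s}$ and using (1) gives the following bound.

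**(S8)** The window entropy of $u_0N_{\mathfrak l}$ is at least the conditional mean of $\mathsf H_L^{\mathfrak l}(s)-e_L(s)$. This remains true if the coarse cell is taken in $Q$.

The bound applies to the law given $\mathcal E_0$. It also applies to the law given $\mathcal H$ when $s\ge n+\sqrt n$, since $\mathcal H$ then depends only on $\mathcal E_{-s}$ and independent auxiliary randomness.

We also need uniformity in $\mathfrak l$. As $L\to\infty$,

$$\mathbb E\big(\kappa-\mathsf H_L^0/L\big)^+\to0,\qquad\mathbb E\sup_{\mathfrak l\in\mathcal L}\big(\beta-\chi_{\mathfrak l}-\mathsf H_L^{\mathfrak l}/L\big)^+\to0.\tag{S9}$$

To prove this, fix $\mathfrak l_0$ and a large block length $B$. Cells in nearby quotients are comparable on bounded sets, so $\liminf_{\mathfrak l\to\mathfrak l_0}\mathsf H_B^{\mathfrak l}\ge\mathsf H_B^{\mathfrak l_0}-C$. For a small enough neighborhood of $\mathfrak l_0$, the infimum of $\mathsf H_B^{\mathfrak l}$ over that neighborhood has mean at least $B\kappa(N_{\mathfrak l_0})-o(B)$.

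Split $[0,L]$ into windows of length $B$ and apply (S8). The failure of successive partitions to be nested costs at most another $e_B$ per window. Average over the $B$ offsets and apply the $L^1$ ergodic theorem. A finite cover of $\mathcal L$ gives the second limit in (S9). The first is proved in the same way.

Now fix a multiple $L$ of $L_0$. Put $s=t-L_1$, with $L_1$ independent and uniform in $[L_2,2L_2]$. We let $n\to\infty$, then $L_2\to\infty$, then $L\to\infty$. Let $\mathsf W$ be the window entropy of $z$ given $(\mathcal H,s)$. Removing conditioning and telescoping (S2) gives

$$\mathbb E\mathsf W\le L\kappa+o(L).\tag{S10}$$

On the event $\|y\|\ge c_0$, put $y'=\Phi_s^{-1}\Phi_ty$. As $L_2\to\infty$, this vector tends to zero and its direction approaches $\mathcal L$, both in probability. To see the latter, write the log ratio of two root components as a starting value plus a cocycle sum $S_{L_1}$. Consider the fraction of values of $L_1$ for which this ratio lies in $[-C,C]$. Whatever the starting value, the square of that fraction is at most the fraction of pairs with $|S_j-S_{j'}|\le2C$. This tends to zero by (F3).

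Let $\mathfrak l\in\mathcal L$ be a line nearest to $y'$. Translate $z$ by $\Phi_t(y)^j$, with $j$ uniform in $[0,1/\|y'\|]$. By (S7), its conditional law is asymptotically unchanged. The translate approaches $z\,\Phi_s(Y)$, where $Y$ is independent and uniform on a unit segment of $\mathfrak l$. So these two variables have the same window entropy up to an error of mean $o(L)$.

For $z\,\Phi_s(Y)$, apply the chain rule to the quotient by $\mathfrak l$ and its fiber. The quotient is controlled by (S8). Conditioning on $z$ shows that the fiber contributes at least $L\chi_{\mathfrak l}-o(L)$. By (S9), $\mathsf W\ge L\beta$ on the event $\|y\|\ge c_0$, up to an error of mean $o(L)$. Off that event, (S8) and (S9) give $\mathsf W\ge L\kappa$ with the same kind of error.

If $\beta>\kappa$, it follows that

$$\mathbb E\mathsf W\ge L\kappa+c_0L(\beta-\kappa)-o(L),$$

contradicting (S10). This completes the induction. ∎

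## B. Proof of Proposition 4

Return to the original frames and the environment $\mathcal E_t=\sigma(Z_{t:})$.

### 1. The support is a root subgroup

Let $S_t$ be the Zariski closure in part (a), formed at time $t$. Conditioning on the discrete variable $Z_t$ can only shrink a support, so $S_{t+1}\supset\ell_tS_t\ell_t^{-1}$.

Fix a degree and consider the space of polynomials of at most that degree vanishing on $S_t$. Its dimension is stationary and monotone, hence constant. Its Plücker point $p_t$ therefore satisfies $p_{t+1}=\ell_tp_t$. We show that $p_t$ is constant and fixed by $MA$.

It lies in a single weight space of $A$. Otherwise the log ratio of two weight components would be stationary, contradicting (F3). On the projectivized weight space, the $\ell_t$ act isometrically. Since $p_0=(\ell_{n-1}\cdots\ell_0)^{-1}p_n$, and $p_n$ is well approximated by a function of $Z_{0:}$ for large $n$, the point $p_0$ depends only on the future.

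Call $\gamma\in G$ a frame if $\gamma P=\theta_0$ and $\gamma P^-=\xi_0$. Each frame is $k_0u_0\ell$ with $\ell\in MA$; assign it the value $\ell^{-1}p_0$. We have shown that this value is unchanged when the past is resampled and the frame is moved by the corresponding element of $U$. The same argument in reversed time applies to the future and $U^-$.

Fix one typical past. The value at almost every frame is then given by a rational right-$U$-invariant map on $G$, obtained by moving to that past. Fixing a typical future gives a rational right-$U^-$-invariant map. By (F2) the two maps agree on a Zariski dense set, so they coincide. Since $U$ and $U^-$ generate a Zariski dense subgroup, this map is constant. Its value is fixed by $MA$.

This holds in every degree, so $S_0$ is a fixed $MA$-invariant variety $W$. Replacing $u$ by $u'=uv$ replaces the support by its translate under $v^{-1}$. Thus $v^{-1}W=W$ for a Zariski dense set of $v\in W$, and $W$ is an algebraic subgroup of $U$. It is a root subgroup because $M$ acts irreducibly on root spaces. This proves (a).

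### 2. Saturation in the simple directions

For (b), adjoin $u_t^J$ to $\mathcal E_t$ and work in $U'=U_{J^c}$. For subgroups of $U'$ the new rates are $\kappa'=\kappa-\kappa(U_{J^c})$. The hypothesis becomes $\kappa'(N)=\Lambda(U'/N)$.

Define a weight $f$ by induction on height. Put $f=0$ on $W$, and $f(\sigma)=\chi_\sigma$ for simple roots outside $W$. For any other root, let $f$ be the minimum of $f(\alpha)+f(\beta)$ over its decompositions with $[\mathfrak g_\alpha,\mathfrak g_\beta]\neq0$. Then

$$f>0\text{ outside }W,\qquad f=\chi\text{ outside }N,\qquad f<\chi\text{ on }N.$$

Put $D_s=e^{-sf}$. The rescaled products $D_s^{-1}(D_sx\cdot D_sy)$ converge to a group law $x*y$. Its Lie algebra keeps the brackets on which $f$ is additive. By construction, it is generated by $\mathfrak w$ and the simple root spaces. The ideal $\mathfrak r=\bigoplus_{f(\alpha)>0}\mathfrak g_\alpha$ is therefore generated, as a Lie algebra, by the $W$-conjugates of the simple root spaces outside $W$.

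Let $\Delta_s(y)$ be the mean Wasserstein distance, for the metric $\min(1,d_{D_s})$, between the laws of $u_0$ and $u_0\cdot D_sy$ given $\mathcal E_0$.

**Lemma 4.** If $\sigma$ is simple and outside $W$, and $y\in\mathfrak g_\sigma$, then $\Delta_s(y)\to0$ along a set of integers of density one.

*Proof.* Choose $0<\epsilon<1/2$ with $(1+2\epsilon)f<\chi$ on $N$. Work in $U'/N$, conditionally on $\mathcal E_{-n}$. By (4) and the hypothesis, $u_{-n}N\cdot e^{-n\chi}\mathsf n$ has mean differential entropy $o(n)$.

Let $s$ decrease from $(1+2\epsilon)n$ to $(1+\epsilon)n$ in steps of $L$. At each step, multiply on the right by $\Phi_n^{-1}D_sy$ or by the identity, according to an independent fair coin. Each entropy increment is the mutual information between the coin and the result. The final entropy is at most $o(n)$ by the logarithmic moment bound, so the average increment tends to zero.

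By Pinsker's inequality, most of these multiplications change the law by $o(1)$ in total variation. The earlier factors have the form $\Phi_n^{-1}D_sx$, with $\|x\|=O(e^{-cL})+o(1)$ in probability.

For most $s$ we can therefore couple $u_{-n}$ with a copy of itself of the form $u_{-n}\cdot\Phi_n^{-1}D_sy'\cdot v$, with high probability. Here $y'=y+O(e^{-cL})+o(1)$, and $v\in N$ is tight. Apply (2). By the choice of $\epsilon$, we have $D_s^{-1}\Phi_nv\to0$, so $\Delta_s(y)\le O(e^{-cL})+o(1)$. Use every residue modulo $L$, and then let $L\to\infty$. ∎

### 3. Saturation in all directions

By diagonalization and continuity in $y$, one set of density one serves for all $y$ in Lemma 4. We show that along this set $\Delta_s(y)\to0$ for every $y\in\mathfrak r$.

Take any $\mathcal E_0$-measurable functions $\varphi_s$ on $U'$ that are bounded by $1$ and $1$-Lipschitz for $d_{D_s}$. Along a subsequence, the random variables $\varphi_s(u\cdot D_sx)$ converge weakly in $L^2$, for every $x$, to a limit $\bar\varphi(u;x)$ that is continuous in $x$.

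Multiply the test function $u\mapsto\varphi_s(u\cdot D_sx)$ by a bounded environment variable and a fixed bounded Lipschitz function of $u$. The product remains uniformly Lipschitz for $d_{D_s}$. Such multipliers span a dense subspace of $L^2(\mathcal E_0\vee\sigma(u))$, and they are asymptotically unchanged by $u\mapsto u\cdot D_sy$. So Lemma 4 gives

$$\bar\varphi(u;y*x)=\bar\varphi(u;x)$$

for $y$ in a simple root space outside $W$.

Now take $u'=uv$ as in (a). Since $D_sv=v$, approximating $v$ by simple random variables and passing to weak limits gives

$$\bar\varphi(u';x)=\bar\varphi(u;v*x).$$

The variables $u'$ and $u$ have the same conditional law. Hence $\bar\varphi(u;\cdot)$ is also left-invariant under $v*y*v^{-1}$, for almost every $v$. These $v$ are Zariski dense in $W$. The Lie algebra of the stabilizer thus contains all $W$-conjugates of those simple root spaces, and so contains $\mathfrak r$. By Kantorovich duality, $\Delta_s(y)\to0$ for all $y\in\mathfrak r$.

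Let $y$ now be independent and uniform in the unit ball of $\mathfrak r$. For fixed $L$ and large $s$, conditioning on $u_0$ shows that the $D_{s+L}$-cell of $u_0\cdot D_sy$ has entropy at least $L\operatorname{tr}f-O(1)$ given its $D_s$-cell. By the invariance just proved, the same holds for $u_0$ along a set of $s$ of density one.

Sum over scales, let $L\to\infty$, and use (4):

$$\int_0^\infty\kappa'(V_\tau)\,d\tau\ \ge\ \operatorname{tr}f\ =\ \int_0^\infty\Lambda(U'/V_\tau)\,d\tau .$$

Lemma 1 gives $\kappa'(V_\tau)\le\Lambda(U'/V_\tau)$, so the integrands agree almost everywhere. For small $\tau>0$ we have $V_\tau=W$. Therefore $\kappa'(W)=\Lambda(U'/W)$, which proves (b). ∎
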